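# Interior-Point Convergence without Barriers: Monotone Inclusions in $O(\sqrt n\,\log(R/\epsilon))$ Rounds of Matrix Resolvents from Arbitrary Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billups and Ferris proved that infeasible interior-point algorithms for monotone linear complementarity problems converge linearly from every positive starting point. We consider the general problem $0\in A(x)+B(x)$ for maximal monotone operators on $\mathbb R^n$, assuming only that it has a solution. The operators are accessed through exact resolvents $(H+A)^{-1}$ and $(H+B)^{-1}$, where the algorithm chooses the positive definite, possibly nonsymmetric, matrix $H$. We give a randomized algorithm that, with high probability, reduces the residual to $\epsilon$ in $O(\sqrt n\log(R/\epsilon))$ iterations from any starting point. Here $R$ is the unknown distance to the primal-dual solution set. An iteration uses one resolvent of $A$ and one parallel batch of $\tilde O(n^2)$ resolvents of $B$. No barrier function, interior point, smoothness or error bound is needed. We also prove that, at accuracy $R/(3\sqrt n)$, every algorithm with batches of polynomial size needs $\Omega(\sqrt{n/\log n})$ rounds in the worst case.

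## 1 Introduction

Many problems of optimization and equilibrium consist of two monotone pieces, each of which is easy to handle alone. In the linear complementarity problem, one piece is a system of equations and the other is the complementarity condition. An algorithm for combining the pieces should accept whatever starting point is available, and it should converge at a linear rate that does not depend on the conditioning of the problem.

Splitting methods, such as those of Douglas–Rachford and Peaceman–Rachford [LM79], accept any starting point and any pair of maximal monotone operators. However, their linear convergence rests on additional hypotheses, and the rate depends on the associated constants; see, for example, [GB17]. Without such hypotheses, optimally accelerated fixed-point iterations need on the order of $R/\epsilon$ steps [PR22]. A bound of $O(n\log(R/\epsilon))$ steps follows by applying the inscribed ellipsoid method of [HKS99] to the Douglas–Rachford map. To our knowledge, this is the best earlier bound that is logarithmic in $R/\epsilon$ and holds for all pairs of operators given by resolvents.

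Interior-point methods attain the better factor $\sqrt n$, but they require explicit structure. For monotone linear complementarity problems, Billups and Ferris [BF93] freed the infeasible algorithms of Zhang [Zha94] and Wright [Wri94] from a restriction on the starting point, and extended the theory to box constraints. Their rate depends on the starting point and the solution. A homogeneous embedding gives the factor $\sqrt n$ [Ye97].

Nonlinear problems have been treated by means of self-concordant barriers. Nesterov and Nemirovskii [NN94] handle smooth monotone operators that are compatible with a barrier. Juditsky and Nemirovski [JN22] handle operators with an explicit conic representation. The work closest to ours is that of Tran-Dinh, Sun and Lu [TSL19]. They allow a general maximal monotone $A$ and use on the order of $\sqrt\nu\log(\nu/\epsilon)$ scaled resolvents in their path-following phase, provided $B$ is the normal cone of a set with a known barrier of parameter $\nu$. For conic programs, Pereira and Goulart [PG26] compare splitting and Newton steps on a common barrier equation. The universal barrier of [NN94] supplies $\nu=O(n)$ in principle, but it is defined by a volume integral, and it belongs to a convex set rather than to an operator.

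In this paper we show that the interior-point rate requires only monotonicity and access to matrix resolvents. Our algorithm is a Peaceman–Rachford iteration in which one reflection is averaged over a Gaussian distribution. After each step, the coordinates are changed so that the averaged reflection has nearly zero derivative. The Gaussian Poincaré inequality then plays the part of self-concordance. For the nonnegative orthant, this construction reproduces the usual central path.

Our bound concerns the number of sequential rounds and the number of calls to $A$. The total number of calls to $B$ is polynomial, but larger than for the ellipsoid method.

Several ingredients come from elsewhere. The description of monotone sets by nonexpansive maps is Minty's [Min62]. Resolvents with nonsymmetric kernels are studied in [BC20]. Randomized smoothing is used for parallel optimization in [DBW12]. Normalizing by a hyperbolic transformation so that a moment vanishes is analogous to the barycentric construction of Douady and Earle [DE86]. Our lower bound follows the method of hidden directions of [Nem94, BJL19], combined with a scale estimate of Huber [Hub64].

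Section 2 states the problem and analyzes a centering step. Section 3 builds the complete algorithm and proves its convergence from arbitrary starting points. Section 4 specializes it to convex and box-constrained problems, and Section 5 proves the lower bound.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A matrix $H$ is positive definite if $x^\top Hx>0$ for $x\ne0$; it need not be symmetric. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and $\|f\|_\gamma:=(\mathbb E\|f(g)\|^2)^{1/2}$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors. All computations are in exact real arithmetic.

## 2 Centering Algorithm for the Horizontal Monotone Problem

Given set-valued operators $A$ and $B$ on $\mathbb R^n$, define

$$\mathcal A:=\{(x,y):y\in A(x)\},\qquad \mathcal C:=\{(x,y):-y\in B(x)\},\qquad \mathcal S:=\mathcal A\cap\mathcal C .$$

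The inclusion $0\in A(x)+B(x)$ becomes the horizontal monotone problem

$$\text{(HMP)}\qquad\text{Find }(x,y)\in\mathcal S.$$

The linear complementarity problem is the case in which $A$ is affine and $B$ is the normal cone of $\mathbb R^n_+$. We make two assumptions.

**Assumption 2.1** *$A$ and $B$ are maximal monotone.*

**Assumption 2.2** *$\mathcal S\neq\emptyset$.*

A point $(x,y)\in\mathcal A$ is an *$\epsilon$-solution* if the residual

$$\psi(x,y):=\|x-(I+B)^{-1}(x-y)\|$$

is at most $\epsilon$. On $\mathcal A$, the residual vanishes exactly at the solutions. For the linear complementarity problem it equals $\|\min(x,y)\|$.

A *matrix resolvent* of $A$ is an evaluation of $(H+A)^{-1}(b)$ for a vector $b$ and a positive definite matrix $H$. It finds the unique point of $\mathcal A$ on the plane $y=b-Hx$. Likewise, a matrix resolvent of $B$ finds the unique point of $\mathcal C$ on the plane $y=Hx-b$. A *round* is a batch of such evaluations, all specified before any of them is answered.

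We use the orthogonal coordinates

$$z=(u,v),\qquad u:=\frac{x-y}{\sqrt2},\qquad v:=\frac{x+y}{\sqrt2},$$

and the quadratic form $Q(z):=\|u\|^2-\|v\|^2=-2x^\top y$. Minty's theorem [Min62] says that a set is maximal with the property $Q(z-z')\ge0$ for all its pairs of points if and only if it is the graph of a nonexpansive map $u\mapsto v$ defined on all of $\mathbb R^n$. Applying this to $\mathcal C$, and to $\mathcal A$ with $u$ and $v$ interchanged, we get

$$\mathcal C=\{(u,T_0(u))\},\qquad\mathcal A=\{(S_0(v),v)\},\qquad \sqrt2\,\psi(z)=\|v-T_0(u)\|, \tag{1}$$

where $T_0$ and $S_0$ are nonexpansive.

A *chart* is an affine map

$$\varphi(s,t):=z+rL(s,t),$$

where $z\in\mathcal A$, $r>0$, and $L$ is a linear map of $\mathbb R^{2n}$ that preserves $Q$. Minty's theorem applies in every chart, so

$$\varphi^{-1}(\mathcal C)=\{(s,T(s))\},\qquad \varphi^{-1}(\mathcal A)=\{(S(t),t)\}$$

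for nonexpansive maps $T,S$ on $\mathbb R^n$, with $S(0)=0$.

Evaluating $T(s)$ means intersecting $\mathcal C$ with the plane $\varphi(\{s\}\times\mathbb R^n)$. Every nonzero direction of this plane has $Q<0$, that is, $x^\top y>0$. Hence the plane has the form $y=Hx-b$ with $H$ positive definite, and the evaluation is one matrix resolvent of $B$. In the same way, evaluating $S$ is one matrix resolvent of $A$.

The *moments* of a map $f$ are

$$m(f):=\mathbb E f(g),\qquad \Lambda(f):=\mathbb E\,f(g)g^\top .$$

We measure the centrality of a chart by the seminorm

$$\theta(T):=\left(\tfrac32\|m(T)\|^2+\|\Lambda(T)\|_F^2\right)^{1/2}.$$

To see what this means for the orthant, note that there $T_0(u)=|u|$ componentwise. Take $L=I$ and the center $u=0$, $v_i=r\sqrt{2/\pi}$. Then $T_i(s)=|s_i|-\sqrt{2/\pi}$, so $\theta(T)=0$. The scalings $(x,y)\mapsto(Dx,D^{-1}y)$, with $D$ positive diagonal, preserve both $Q$ and $\mathcal C$. Consequently, every positive point of $\mathcal A$ with $x_iy_i=r^2/\pi$ for all $i$ is the center of a chart with $\theta=0$. These points form the central path.

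For an $n\times n$ matrix $W$ with $\|W\|<1$, let

$$\Gamma_W(s,t):=\left((I-W^\top W)^{-1/2}(s-W^\top t),\ (I-WW^\top)^{-1/2}(t-Ws)\right).$$

The singular value decomposition of $W$ splits $\Gamma_W$ into planar maps $(s,t)\mapsto(s-\sigma t,\,t-\sigma s)/\sqrt{1-\sigma^2}$, each of which preserves $s^2-t^2$. Thus $\Gamma_W$ preserves $Q$.

The centering step uses an absolute constant $\beta\in(0,1/10]$, which is fixed in Lemma 2.4.

> **Algorithm 1– Centering Step**
>
> Given a chart $(z,L,r)$, do
>
> 1. Find $(\hat m,W)$ with $\|\hat m-m(T)\|^2+\|W-\Lambda(T)\|_F^2\le\beta^4$.
> 2. Compute $h:=S(\hat m)$.
> 3. Return the chart $(z^+,L^+,r)$, where $z^+:=\varphi(h,\hat m)$ and $L^+:=L\Gamma_W^{-1}$.

Note that $z^+\in\mathcal A$. We defer the implementation of Step 1 to Section 3, and begin with some standard facts about Gaussian measure.

**Lemma 2.3** *Let $f:\mathbb R^n\to\mathbb R^d$ be $\ell$-Lipschitz with moments $m,\Lambda$, and let $N(s):=f(s)-m-\Lambda s$. Then*

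1. *both moments of $N$ vanish, and $\|m\|^2+\|\Lambda\|_F^2\le\|f\|_\gamma^2$;*
2. *$\Lambda=\mathbb E\nabla f(g)$, so $\|\Lambda\|\le\ell$;*
3. *for every matrix $K$ with $d$ columns, $\|K(f-m)\|_\gamma\le\ell\|K\|_F$ and $\|KN\|_\gamma\le\ell\|K\|_F/\sqrt2$;*
4. *$\|\mathbb Ef(g+h)-m-\Lambda h\|\le\ell\|h\|^2$ whenever $\|h\|\le1$.*

**Proof** Statement 1 holds because $1,g_1,\dots,g_n$ are orthonormal. Statement 2 is integration by parts.

For a vector $a$, let $\sum_jf_j$ be the Hermite expansion of $a^\top f$, grouped by degree. By the standard identity for this expansion [Bog98],

$$\sum_j j\|f_j\|_\gamma^2=\mathbb E\|\nabla(a^\top f)(g)\|^2\le\ell^2\|a\|^2 .$$

The function $a^\top(f-m)$ consists of the terms with $j\ge1$, and $a^\top N$ consists of those with $j\ge2$. Summing over the rows of $K$ proves Statement 3.

Finally, write $\exp(h^\top g-\|h\|^2/2)=1+h^\top g+\xi$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\exp(\|h\|^2)-1-\|h\|^2\le\|h\|^4$. The vector in Statement 4 equals $\mathbb E[(f(g)-m)\xi]$. By Statement 3 and the Cauchy–Schwarz inequality, its inner product with any unit vector is at most $\ell\|h\|^2$. □

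The factor $1/\sqrt2$ in Statement 3 is what makes the centering step contract.

**Lemma 2.4** *There is an absolute constant $\beta\in(0,1/10]$ with the following property. Under Assumption 2.1, if $\theta(T)\le\beta$, then Algorithm 1 is well defined, and the map $T^+$ representing $\mathcal C$ in the new chart satisfies $\theta(T^+)\le0.9\beta$.*

**Proof** Write $T(s)=m+\Lambda s+N(s)$ as in Lemma 2.3, and let $m^+,\Lambda^+$ be the moments of $T^+$. Since $S$ is nonexpansive and $S(0)=0$,

$$\|h\|\le\|\hat m\|\le\|m\|+\beta^2\le2\beta .$$

Also $\|W\|_F\le2\beta$, so $\Gamma_W$ is defined.

The point $\varphi(s,T(s))$ has new coordinates $\Gamma_W(s-h,T(s)-\hat m)$. Therefore

$$T^+(E_1p(s))=E_2q(s)\quad\text{for all }s, \tag{2}$$

where $E_1:=(I-W^\top W)^{-1/2}$, $E_2:=(I-WW^\top)^{-1/2}$, and

$$p(s):=s-h-W^\top(T(s)-\hat m),\qquad q(s):=T(s)-\hat m-W(s-h).$$

Substituting the decomposition of $T$ gives

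$$\begin{aligned}
p(s)&=s-h-\Lambda^\top N(s)-\left[(W-\Lambda)^\top N(s)+W^\top\Lambda s+W^\top(m-\hat m)\right],\\
q(s)&=N(s)+\left[(\Lambda-W)s+(m-\hat m)+Wh\right].
\end{aligned}$$

By Lemma 2.3(3), each bracket has $\gamma$-norm $O(\beta^2)$. Moreover, $p$ and $q$ are 2-Lipschitz with means of norm at most 1, and $\|E_i-I\|_F\le\|W\|_F^2\le4\beta^2$. So Lemma 2.3(3) also shows that $(E_1-I)p$ and $(E_2-I)q$ have $\gamma$-norm $O(\beta^2)$. Thus (2) can be written

$$T^+\!\left(s-h-\Lambda^\top N(s)+e_1(s)\right)=N(s)+e_2(s),\qquad\|e_1\|_\gamma+\|e_2\|_\gamma=O(\beta^2). \tag{3}$$

We use (3) twice. First compare its left side with $T^+(s)$. Since $T^+$ is nonexpansive,

$$\|T^+-N\|_\gamma\le\|h+\Lambda^\top N\|_\gamma+O(\beta^2).$$

The constant $h$ is orthogonal to the mean-zero function $\Lambda^\top N$, and $T^+-N$ has the same moments as $T^+$. Lemma 2.3(1) and (3) therefore yield

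$$\left(\|m^+\|^2+\|\Lambda^+\|_F^2\right)^{1/2}\le\left(\|m\|^2+\tfrac12\|\Lambda\|_F^2\right)^{1/2}+O(\beta^2). \tag{4}$$

Next compare the left side of (3) with $T^+(s-h)$ and take expectations. This gives

$$\|\mathbb ET^+(g-h)\|\le\|\Lambda^\top N\|_\gamma+O(\beta^2).$$

By Lemma 2.3(4) and (4), the vector $\mathbb ET^+(g-h)$ differs from $m^+$ by at most $\|\Lambda^+h\|+\|h\|^2=O(\beta^2)$. Hence

$$\|m^+\|\le\|\Lambda\|_F/\sqrt2+O(\beta^2). \tag{5}$$

Adding the square of (4) to half the square of (5), we obtain

$$\theta(T^+)^2\le\|m\|^2+\tfrac34\|\Lambda\|_F^2+O(\beta^3)\le\tfrac34\beta^2+O(\beta^3).$$

For a sufficiently small absolute constant $\beta$, this is at most $0.81\beta^2$. □

## 3 Path-Following Algorithm from Arbitrary Starting Points

Lemma 2.4 requires a well-centered chart. Such a chart need not exist for $\mathcal C$ itself, as the case $B=0$ shows. We therefore deform $\mathcal C$ gradually, beginning with a plane.

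Let $\bar z=(\bar u,\bar v)\in\mathbb R^{2n}$ be any starting point, let $z^*=(u^*,v^*)$ be a nearest point of the closed set $\mathcal S$, and put

$$R:=\|\bar z-z^*\|.$$

The algorithm uses neither $z^*$ nor $R$. One resolvent gives $z^0:=(S_0(\bar v),\bar v)\in\mathcal A$. We translate the coordinates so that $z^0=0$, keeping the notation (1). Then

$$\|u^*\|\le\|v^*\|\le R,\qquad \rho_0:=\|T_0(0)\|=\sqrt2\,\psi(z^0)\le\|v^*\|+\|u^*\|\le2R. \tag{6}$$

If $\rho_0=0$, the problem is solved, so suppose $\rho_0>0$.

For $\eta\in(0,1]$ define

$$\mathcal C_\eta:=\{(u,(1-\eta)T_0(u)):u\in\mathbb R^n\}.$$

This is again the graph of a nonexpansive map, so Section 2 applies with $\mathcal C_\eta$ in place of $\mathcal C$. With $\lambda=1-\eta$, we have $(1-\lambda^2)/(1+\lambda^2)\ge\eta$, and therefore

$$Q(c-c')\ge\eta\|c-c'\|^2\qquad\text{for all }c,c'\in\mathcal C_\eta. \tag{7}$$

For $\eta<1$, the map $(u,v)\mapsto(u,v/\lambda)$ carries $\mathcal C_\eta$ to $\mathcal C$ and does not increase $Q$. So intersecting $\mathcal C_\eta$ with a plane on whose directions $Q$ is negative definite still costs one matrix resolvent of $B$.

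A *state* is a tuple $(z,L,\rho,\eta)$. Its chart is $(z,L,r)$ with

$$r:=\rho\sqrt{\eta/n},$$

and $T$ now denotes the map representing $\mathcal C_\eta$ in this chart. The state is *centered* if $\theta(T)\le\beta$. The parameter $\rho$ is a running estimate of $R$, which the algorithm raises when necessary.

> **Algorithm 2– Path-Following Algorithm**
>
> Given $\bar z$, compute $z^0$ and $\rho_0$ as above. Set $\delta:=\beta/(700\sqrt n)$ and $(z,L,\rho,\eta)\leftarrow(0,I,\rho_0,1)$.
>
> For $k=0,1,2,\dots$, do
>
> 1. If $\|z\|>10\rho$, take an *expanding* step: $\rho\leftarrow(1+\delta)\rho$. Otherwise take a *contracting* step: $\eta\leftarrow(1-\delta)\eta$.
> 2. Update $(z,L)$ by Algorithm 1, applied to $\mathcal C_\eta$ with $r=\rho\sqrt{\eta/n}$. Let $z^{k+1}:=z$.

The first step is contracting, so Algorithm 1 is only called with $\eta<1$. We now prove several lemmas about centered states. The first limits the distortion of the chart.

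**Lemma 3.1** *In a centered state, $\|L\|=\|L^{-1}\|\le2/\sqrt\eta$.*

**Proof** Let $J:=\operatorname{diag}(I,-I)$. From $L^\top JL=J$ we get $L^{-1}=JL^\top J$. So the two norms agree, and $L^\top$ also preserves $Q$.

Let $F(s):=L(s,T(s))$. By (7),

$$\eta\|F(s)-F(s')\|^2\le Q(F(s)-F(s'))\le\|s-s'\|^2 .$$

Lemma 2.3(2) then gives $\|\Lambda(F)\|\le\eta^{-1/2}$. For a unit vector $a$, write $L^\top a=(p,q)$. Then $\Lambda(F)^\top a=p+\Lambda(T)^\top q$ and $\|q\|^2\le\|p\|^2+1$. Consequently,

$$\|p\|\le\eta^{-1/2}+\tfrac1{10}(\|p\|+1),$$

so $\|p\|\le\frac{11}9\eta^{-1/2}$. It follows that $\|L^\top a\|^2\le2\|p\|^2+1\le4/\eta$. □

The next lemma takes the place of the usual bound on the complementarity gap.

**Lemma 3.2** *In a centered state, $\|T(s)\|^2\le\|s\|^2+3n$ for all $s$, and*

$$Q(c-z)\ge\eta\left(\tfrac12\|c-z\|^2-5\rho^2\right)\qquad\text{for all }c\in\mathcal C_\eta. \tag{8}$$

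**Proof** Let $c=\varphi(s,T(s))$, and choose $h$ with $\|h\|=1/2$ and $s=2\|s\|h$. Put $m_h:=\mathbb ET(g+h)$. By Lemma 2.3(4), $\|m_h\|\le\beta+\beta/2+1/4\le1/2$.

Apply (7) to $c$ and the random point $c':=\varphi(g+h,T(g+h))$, whose mean is $\bar c:=\varphi(h,m_h)$. Set $D:=\sqrt\eta\,\|c-\bar c\|/r$. Taking expectations and using Jensen's inequality, we find

$$D^2+\|T(s)-m_h\|^2\le\mathbb E\|s-h-g\|^2=(\|s\|-\tfrac12)^2+n.$$

The triangle inequality now gives

$$D^2+\|T(s)\|^2\le\left(\tfrac12+\sqrt{(\|s\|-\tfrac12)^2+n}\right)^2\le\|s\|^2+n+\sqrt n+1\le\|s\|^2+3n .$$

This proves the first claim. It also shows that

$$Q(c-z)=r^2\left(\|s\|^2-\|T(s)\|^2\right)\ge\eta\|c-\bar c\|^2-3nr^2 .$$

By Lemma 3.1, $\eta\|\bar c-z\|^2\le2r^2$. Since $\|c-\bar c\|^2\ge\frac12\|c-z\|^2-\|\bar c-z\|^2$ and $nr^2=\eta\rho^2$, inequality (8) follows. □

As in [BF93, Lemmas 2.5 and 2.6], we bound the iterates by applying monotonicity to a solution.

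**Lemma 3.3** *Under Assumptions 2.1–2.2, a centered state satisfies*

$$\|z\|\le6R+4\rho,\qquad\sqrt2\,\psi(z)\le\sqrt{5\eta}\,\rho+\eta(\rho_0+\|z\|).$$

**Proof** Take $c:=(u^*,(1-\eta)v^*)\in\mathcal C_\eta$ and $d=(d_u,d_v):=c-z$. Both $z$ and $z^*$ belong to $\mathcal A$, so

$$0\ge Q(z^*-z)=Q(d)-2\eta\,d_v^\top v^*-\eta^2\|v^*\|^2 .$$

Combining this with (6) and (8) gives $\frac12\|d\|^2-5\rho^2\le2R\|d\|+R^2$. Hence $\|d\|\le2R+\sqrt{6R^2+10\rho^2}$. Since $\|c\|\le\sqrt2R$, the first bound follows.

For the second, write $z=(u,v)$ and apply (8) to $c=(u,(1-\eta)T_0(u))$. This gives $\|v-(1-\eta)T_0(u)\|^2\le5\eta\rho^2$. Now use (1) and $\|T_0(u)\|\le\rho_0+\|z\|$. □

**Lemma 3.4** *Step 1 of Algorithm 2, applied to a centered state with $\rho\ge\rho_0$, increases $\theta$ by at most $\beta/10$.*

**Proof** Let primes denote values after the step. For either kind of step, $|r/r'-1|\le\delta$. Put $w(s):=(s,T(s))$. By Lemma 2.3(3), $\|w\|_\gamma^2\le2n+\beta^2\le3n$.

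Let $c(s)=(c_u(s),c_v(s)):=\varphi(w(s))\in\mathcal C_\eta$. The point $c+(0,(\eta-\eta')T_0(c_u))$ lies in $\mathcal C_{\eta'}$. Its coordinates in the new chart are

$$w'=\frac r{r'}(w+e),\qquad e:=\frac{\eta-\eta'}{r}\,L^{-1}(0,T_0(c_u)).$$

In an expanding step, $e=0$. In a contracting step, $\|z\|\le10\rho$, so Lemma 3.1 gives

$$\|T_0(c_u)\|_\gamma\le\rho_0+\|z\|+r\|L\|\sqrt{3n}\le15\rho,\qquad
\|e\|_\gamma\le\frac{\delta\eta}{r}\cdot\frac2{\sqrt\eta}\cdot15\rho=30\delta\sqrt n .$$

In both cases, $\|w'-w\|_\gamma\le35\delta\sqrt n$.

Write $w'-w=(a,b)$. Then $T'(s+a(s))=T(s)+b(s)$, and so $\|T'(s)-T(s)\|\le\|a(s)\|+\|b(s)\|$. By Lemma 2.3(1),

$$\theta(T')-\theta(T)\le\sqrt{3/2}\,\|T'-T\|_\gamma\le35\sqrt3\,\delta\sqrt n\le\beta/10. \qquad\square$$

These lemmas give the main convergence theorem.

**Theorem 3.5** *Let Assumptions 2.1–2.2 hold, let $\bar z$ be arbitrary, and let $R$ be its distance to $\mathcal S$. Unless $z^0$ is already a solution, Algorithm 2 is well defined, and its iterates satisfy*

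$$z^k\in\mathcal A,\qquad\|z^k-z^0\|\le14R,\qquad\psi(z^k)\le\frac{22R^2}{\psi(z^0)}\,(1-\delta)^{k/2}.$$

*In particular, for every $\epsilon\in(0,R]$, an $\epsilon$-solution is found within*

$$\left\lceil\frac4\delta\ln\frac{5R}\epsilon\right\rceil=O\!\left(\sqrt n\,\log\frac{5R}\epsilon\right)$$

*iterations.*

**Proof** In the initial state, $T\equiv0$. By Lemmas 3.4 and 2.4 and induction, $\theta\le0.9\beta$ at the beginning of every iteration, and $\theta\le\beta$ after Step 1.

By Lemma 3.3, an expanding step can occur only when $\rho<R$. With (6), this shows that $\rho\le2R$ throughout. Lemma 3.3 then gives $\|z^k\|\le14R$ and $\psi(z^k)\le15R\sqrt{\eta_k}$, where $\eta_k$ is the value of $\eta$ after $k$ iterations.

Suppose $j$ of the first $k$ steps are expanding. Then $(1+\delta)^j\le2R/\rho_0$, so

$$\sqrt{\eta_k}=(1-\delta)^{(k-j)/2}\le(1-\delta)^{k/2}(1+\delta)^j\le(1-\delta)^{k/2}\,\frac{\sqrt2R}{\psi(z^0)} .$$

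This proves the residual bound. Finally, either $\psi(z^0)\le\epsilon$, or $\psi(z^k)\le(22R^2/\epsilon)\exp(-\delta k/2)$ for all $k$. The iteration count follows. □

It remains to implement Step 1 of Algorithm 1 with resolvents.

**Theorem 3.6** *Let Assumptions 2.1–2.2 hold, and let $p\in(0,1)$. After two initial resolvents, iteration $k$ of Algorithm 2 can be implemented with one round of $O(n^2\log((k+2)/p))$ matrix resolvents of $B$, followed by one matrix resolvent of $A$. With probability at least $1-p$, all conclusions of Theorem 3.5 then hold.*

**Proof** Suppose all earlier estimates were accurate, so that the current state is centered. The random pair $(T(g),T(g)g^\top)$ has mean $(m(T),\Lambda(T))$. By Lemma 3.2, its expected squared Euclidean norm is at most

$$\mathbb E(\|g\|^2+3n)(1+\|g\|^2)=4n^2+6n\le10n^2 .$$

By Chebyshev's inequality, an average of $\lceil360n^2/\beta^4\rceil$ independent copies is within $\beta^2/3$ of the mean with probability at least $3/4$.

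Form $\ell:=\lceil8\ln(2(k+1)^2/p)\rceil$ independent averages in a single round. By Hoeffding's inequality, more than half of them are within $\beta^2/3$ of the mean, except with probability $\exp(-\ell/8)\le p/(2(k+1)^2)$. Select an average that is within $2\beta^2/3$ of more than half of the averages. Outside the exceptional event, such an average exists, and any such average is within $\beta^2$ of the mean. The failure probabilities sum over $k$ to less than $p$. □

The residual $\psi(z^k)$ costs one more resolvent of $B$ in the same round, so termination can be tested without knowing $R$.

## 4 Algorithms for Convex and Box-Constrained Problems

For a general operator $B$, the matrices $H$ may be dense and nonsymmetric. We now show that they inherit two kinds of structure from $B$.

**Lemma 4.1** *Theorems 3.5 and 3.6 remain valid with the following restrictions on the matrix resolvents of both operators.*

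1. *If $B$ is a product of operators on disjoint blocks of coordinates, every $H$ can be taken block diagonal.*
2. *If $B$ is the subdifferential of a closed proper convex function, every $H$ can be taken symmetric.*

**Proof** (1) Suppose inductively that $L$ acts separately on the blocks. Then so does $T$, and $\Lambda(T)$ is block diagonal. Replacing $W$ by its block diagonal part does not increase the error in Step 1 of Algorithm 1, and makes $L^+$ act separately on the blocks. All planes used by the algorithm are then products of planes, one for each block.

(2) Consider the bilinear form

$$\omega(z,z'):=u^\top v'-v^\top u'=x^\top y'-y^\top x'.$$

In either system of coordinates, $\omega$ vanishes on the graph of a matrix exactly when the matrix is symmetric. Suppose inductively that $L$ preserves $\omega$. The map $(u,v)\mapsto(u,(1-\eta)v)$ multiplies $\omega$ by $1-\eta$. Hence $\omega$ vanishes on the directions of all planes used in the current iteration, so their matrices $H$ are symmetric.

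A proximal map is a gradient [Mor65], so $T_0$ has a symmetric Jacobian almost everywhere. The graph of $T$ is the image of the graph of $T_0$ under an invertible affine map whose linear part multiplies $\omega$ by a constant. The induced change of parameter is bi-Lipschitz, and so it preserves null sets. Thus $T$ also has a symmetric Jacobian almost everywhere, and $\Lambda(T)$ is symmetric by Lemma 2.3(2).

We may therefore replace $W$ by its symmetric part. Diagonalizing $W$ splits $\Gamma_W$ into planar maps of determinant one, so $L^+$ preserves $\omega$. □

**Corollary 4.2** *Let $f_1,f_2$ be closed proper convex functions such that $0\in\partial f_1(x)+\partial f_2(x)$ has a solution. Then Theorem 3.6 holds using only the proximal operations*

$$\arg\min_x\ f_i(x)+\tfrac12x^\top Hx-b^\top x,\qquad H\text{ symmetric positive definite}.$$

*In particular, let $X_1,X_2$ be closed convex sets whose intersection is nonempty and at distance $R$ from a given point $\bar x$, and let $0<\epsilon\le R$. With probability at least $1-p$, a point of $X_1$ within $\epsilon$ of $X_2$ is found in $O(\sqrt n\log(5R/\epsilon))$ rounds of projections onto $X_1$ and $X_2$ in ellipsoidal norms.*

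**Proof** The first claim is Lemma 4.1(2). For the second, take indicator functions and start at $(x,y)=(\bar x,0)$. Every point $(x^*,0)$ with $x^*\in X_1\cap X_2$ lies in $\mathcal S$, and $\psi(x,y)$ bounds the distance from $x$ to $X_2$. □

We next return to box constraints. Let $\mathbb B:=\prod_i[l_i,u_i]$ be a nonempty box. Infinite bounds and fixed variables are allowed.

**Corollary 4.3** *Let $A$ be maximal monotone, let $B$ be the normal cone of $\mathbb B$, and let $\mathcal S\neq\emptyset$. Given the normal density and distribution function, Algorithm 2 can be run deterministically. Each iteration then uses one resolvent $(D+A)^{-1}$, with $D$ positive diagonal, and $O(n)$ further operations. From any starting point, and for $0<\epsilon\le R$, it finds $y\in A(x)$ with*

$$\|x-\operatorname{proj}_{\mathbb B}(x-y)\|\le\epsilon$$

*in $O(\sqrt n\log(5R/\epsilon))$ iterations.*

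**Proof** Apply Lemma 4.1(1) with blocks of size one. Each factor of $\mathcal C_\eta$ is a polygonal curve with at most three pieces. So each $T_i$ is an explicit piecewise linear function of one variable, and its two moments can be evaluated in closed form. Theorem 3.5 now applies. □

For the box-constrained linear complementarity problem of [BF93], we have $A(x)=Mx+q$ with $M$ positive semidefinite. An iteration then solves one linear system with matrix $M+D$. Neither strict feasibility nor strict complementarity is assumed, and the starting point may lie on the boundary of the box or outside it.

## 5 Lower Bound for the Number of Rounds

Finally, we show that the factor $\sqrt n$ cannot be improved by more than logarithms, even if large batches are allowed for both operators.

**Theorem 5.1** *Let $K,N\ge1$ be integers with*

$$(2K+1)^2\le\frac n{4\ln(4nN)} .$$

*Consider any randomized algorithm that accesses $A$ and $B$ only through $K$ rounds of at most $N$ matrix resolvents each. There is a pair satisfying Assumptions 2.1–2.2, with a solution of norm at most 1, on which the algorithm returns a $1/(3\sqrt n)$-solution with probability at most $1/8$.*

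We first construct the hard problems. Put

$$k:=2K+1,\qquad\alpha:=1/k,\qquad\kappa:=\sqrt{1-k\alpha^2}.$$

Let $d_1,\dots,d_k$ be orthonormal, and let $P_j$ project onto the orthogonal complement of $d_1,\dots,d_j$. For $w\in\mathbb R^n$ and $1\le j\le k$, define $\tau_j(w)\ge0$ by

$$\tau_j(w)^2=\|P_jw\|^2+\sum_{i\le j}\min\left((d_i^\top w)^2,\ \alpha^2\tau_j(w)^2\right). \tag{9}$$

The right side is a contraction in $\tau_j^2$, since $k\alpha^2<1$. Thus $\tau_j$ is well defined and continuous. Define $f^j:\mathbb R^n\to\mathbb R^j$ by

$$f_i^j(w):=\operatorname{sign}(d_i^\top w)\max\left(|d_i^\top w|-\alpha\tau_j(w),\,0\right),$$

and let

$$T^j(u):=d_1+\kappa\sum_{i<j,\ i\text{ even}}f^j_i(u)\,d_{i+1},\qquad
S^j(v):=\kappa\sum_{i<j,\ i\text{ odd}}f^j_i(v)\,d_{i+1}.$$

These maps depend only on $d_1,\dots,d_j$. Call $w$ *$j$-blind* if $|d_i^\top w|\le\alpha\|P_jw\|$ for all $i>j$.

**Lemma 5.2** *The maps just defined have the following properties.*

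1. *$T^j$ and $S^j$ are nonexpansive.*
2. *If $w$ is $j$-blind, then $f^k_i(w)=0$ for $i>j$. Moreover, $T^k(w)=T^j(w)$ if $j$ is odd, and $S^k(w)=S^j(w)$ if $j$ is even.*
3. *If $u=S^k(v)$ and $f^k_k(v)=0$, then $\|v-T^k(u)\|\ge0.3/\sqrt k$.*

**Proof** (1) Let $\mathcal I$ be the set of indices $i\le j$ with $|d_i^\top w|>\alpha\tau_j(w)$, and let $P$ project onto the orthogonal complement of the corresponding $d_i$. By (9),

$$\tau_j(w)=\|Pw\|/\sqrt{1-|\mathcal I|\alpha^2}.$$

Fix $\mathcal I$ and the signs, and regard the resulting formula for $f^j$ as a map on all of $\mathbb R^n$. When $w$ changes by $\Delta$, this map changes by at most

$$\|(I-P)\Delta\|+\sqrt{\frac{|\mathcal I|\alpha^2}{1-|\mathcal I|\alpha^2}}\,\|P\Delta\|\le\frac{\|\Delta\|}{\sqrt{1-|\mathcal I|\alpha^2}}\le\frac{\|\Delta\|}\kappa .$$

Thus $f^j$ is a continuous selection from finitely many $\kappa^{-1}$-Lipschitz maps. Near any point, it uses only maps that agree with it at that point. So it is $\kappa^{-1}$-Lipschitz along every segment, and the claim follows.

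(2) For $i>j$ we have $|d_i^\top w|\le\alpha\|P_jw\|\le\alpha\tau_j(w)$. Since $\|P_jw\|^2=\|P_kw\|^2+\sum_{i>j}(d_i^\top w)^2$, the number $\tau_j(w)$ also solves the equation defining $\tau_k(w)$. Hence $f^k(w)$ is $f^j(w)$ followed by zeros.

(3) Let $e:=v-T^k(u)$. The vectors $u$ and $T^k(u)$ lie in the span of the $d_i$. By (9), $\tau_k(u)=0$ and $\tau_k(v)\le\|e\|/\kappa$. Therefore

$$d_1^\top v=1+d_1^\top e,\qquad d_{i+2}^\top v=\kappa^2f^k_i(v)+d_{i+2}^\top e\quad(i\text{ odd},\ i\le k-2).$$

Using $f^k_i(v)\ge d_i^\top v-\alpha\|e\|/\kappa$ at each odd index, we get

$$0=f^k_k(v)\ge\kappa^{k-1}-\sum_{i\le k}|d_i^\top e|-k\alpha\|e\|/\kappa\ge0.6-2\sqrt k\,\|e\| .$$

The last step uses $\kappa^{k-1}=(1-1/k)^{(k-1)/2}\ge\exp(-1/2)$ and $1/\kappa\le\sqrt k$. □

**Proof of Theorem 5.1** Choose $(d_1,\dots,d_k)$ uniformly at random, and define $\mathcal A,\mathcal C$ by (1) with $T_0=T^k$ and $S_0=S^k$. Assumption 2.1 holds by Lemma 5.2(1). The point

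$$u^*=\sum_{i\text{ even}}\kappa^{i-1}d_i,\qquad v^*=\sum_{i\text{ odd}}\kappa^{i-1}d_i$$

is a solution of norm at most $\sqrt k$. We rescale at the end.

Fix the random choices of the algorithm. Consider a simulated run in which round $t$ is answered using $T^{2t-1}$ in place of $T_0$ and $S^{2t}$ in place of $S_0$. The queries of round $t$ depend only on $d_1,\dots,d_{2t-2}$. Say that the simulation *succeeds* if

- the $u$-part of each answer for $B$ in round $t$ is $(2t-1)$-blind,
- the $v$-part of each answer for $A$ in round $t$ is $2t$-blind, and
- the $v$-part of the output is $2K$-blind.

Each vector required to be $j$-blind is determined by $d_1,\dots,d_j$. Given these directions, each later $d_i$ is uniform on the unit sphere of a subspace of dimension $n-j\ge n/2$. For a uniform unit vector in $\mathbb R^D$, a fixed coordinate exceeds $\alpha$ in absolute value with probability at most $2\exp(-D\alpha^2/2)$ [Bal97]. There are at most $KN+1\le kN$ vectors to check. So the simulation fails with probability at most

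$$2k^2N\exp\left(-\frac n{4k^2}\right)\le\frac{k^2}{2n}\le\frac18 .$$

Suppose it succeeds. By Lemma 5.2(2), each simulated answer lies on the true set, as well as on the queried plane. Resolvents are unique, so the simulated run is the true run. If its output belongs to $\mathcal A$, then Lemma 5.2(2) and (3) give $\psi\ge0.3/\sqrt{2k}>1/(5\sqrt k)$.

Now shrink both sets by the factor $1/\sqrt k$, which only rescales queries and answers. There is then a solution of norm at most 1. Since $k\le\sqrt n/2$, the residual exceeds $1/(5k)>1/(3\sqrt n)$. Averaging over the algorithm's random choices, and then fixing suitable directions, proves the theorem. □

## 6 Summary and Conclusions

We have shown that every solvable inclusion with two maximal monotone operators on $\mathbb R^n$ can be solved to residual $\epsilon$, from any starting point, in $O(\sqrt n\log(R/\epsilon))$ rounds of matrix resolvents. The starting point enters this bound only through the logarithm of its distance to the solution set. At relative accuracy $1/(3\sqrt n)$, with batches of polynomial size, the optimal number of rounds lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\log n)$.

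The guarantee concerns the residual, and does not give a rate for the distance to a solution. Matrix resolvents can be much more expensive than ordinary ones, although they reduce to linear systems for affine operators and to small problems for operators with small blocks. We have not tried to make the constants practical. It remains open whether the batch of $\tilde O(n^2)$ resolvents can be made small enough to bring the total number of calls below that of the ellipsoid method.
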